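# PENALIZED MLE FOR NORMAL MIXTURES WHEN THE MODEL IS WRONG: EXACT LIMITS AND SHARP PENALTIES

Claude

*Autonomous unpublished manuscript*

Running Title: Penalized MLE under Misspecification

Consistency of the penalized maximum likelihood estimator in a normal mixture with unrestricted variances is known for data generated by the model. We remove that assumption. A mixture of $p\ge2$ normal components, in any fixed dimension $d$, is fitted to a random sample from any distribution $P$ that has a finite second moment and gives no mass to hyperplanes. The outcome is governed by a number $\kappa\in[0,\infty]$ that measures the concentration of $P$ on small ellipsoids. For a class of additive penalties that includes the usual ones, the limit points of approximate maximizers are almost surely exactly the mixtures that maximize the expected log-likelihood minus $\kappa$ times the number of components. When $\kappa=\infty$, the fit collapses to a single normal distribution. This gives a necessary and sufficient condition for all approximate maximizers to converge to the Kullback–Leibler projections of $P$. A penalty of $a_n=o(n)$ per unit of $\log^+|\Sigma|^{-1/2}$ yields this limit theorem for all such $P$ if and only if $a_n/\log n\to\infty$. If $P$ also has a density of finite entropy, the projections exist and $a_n=d$ suffices for convergence to them.

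*AMS subject classifications.* Primary 62F12; secondary 62H30.

*Keywords and phrases.* Concentration function, Kullback–Leibler projection, misspecified model, normal mixture, penalized likelihood, strong consistency.

## 1. Introduction

Finite normal mixtures are routinely used to approximate populations that are not themselves normal mixtures. Let $\varphi_\theta$ be the normal density on $\mathbb R^d$ with parameter $\theta=(\mu,\Sigma)$, and let $\Theta$ consist of all such pairs with $\Sigma$ positive definite. The mixture density is

$$f(x;G)=\sum_{j=1}^p\pi_j\varphi_{\theta_j}(x),$$

where $G=(\pi_1,\dots,\pi_p,\theta_1,\dots,\theta_p)$ ranges over the set $\Gamma_p$ on which $\pi_j\ge0$, $\sum\pi_j=1$ and $\theta_j\in\Theta$. We also write $G$ for the mixing distribution $\sum\pi_j\delta_{\theta_j}$, and $\operatorname{ord}G$ for its number of support points.

Let $X_1,X_2,\dots$ be independent with distribution $P$, and let $p\ge2$. The log-likelihood $l_n(G)=\sum_{i\le n}\log f(X_i;G)$ is unbounded (Kiefer and Wolfowitz, 1956). One remedy is to constrain the variances (Hathaway, 1985). Another is to use a penalized maximum likelihood estimator (PMLE), which maximizes

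$$pl_n(G)=l_n(G)+p_n(G)$$

over the whole of $\Gamma_p$.

Following Ciuperca, Ridolfi and Idier (2003), Chen, Tan and Zhang (2005, 2008) proved strong consistency of the univariate PMLE when a small standard deviation $\sigma$ is charged at least $4(\log n)^2\log(1/\sigma)$. Tanaka (2009) allowed a constant coefficient and other location-scale kernels. Chen and Tan (2009) and Alexandrovich (2014) treated the multivariate case, and Chen (2017) gives a review. All of these results assume that $P$ belongs to the model.

For other $P$, the natural target is a maximizer of the expected log-likelihood (White, 1982; Leroux, 1992). Put

$$K(G;P)=\int\log f(x;G)\,dP(x),\qquad V_p(P)=\sup_{G\in\Gamma_p}K(G;P),$$

and omit $P$ when it is understood. Let $\mathcal M_p$ be the set of mixing distributions that attain $V_p$. We call them the Kullback–Leibler projections of $P$. Consistency for general $P$ has been proved under a fixed bound on eigenvalue ratios (García-Escudero et al., 2015; Coretto and Hennig, 2025) and on compact parameter spaces (for example, Nguyen, 2027). The target then depends on the constraint. Without a constraint, it is not clear that $V_p$ is finite or attained. To our knowledge, neither this question nor the limit of the PMLE has been settled.

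Let $\mathcal P$ be the class of distributions that have a finite second moment and give no mass to any hyperplane. Outside $\mathcal P$ the projection problem is degenerate. An infinite second moment makes $K\equiv-\infty$. With a finite second moment and mass on a hyperplane, flattening one component onto that hyperplane gives $V_p=\infty$. Let $\mathcal P_0$ consist of the members of $\mathcal P$ that have a density $g$ with $\int g\log^+g<\infty$.

For any finite measure $P$, define

$$\kappa=\kappa(P)=\lim_{v\downarrow0}\ \sup\Big\{P(E)\log\frac1{\operatorname{vol}E}:\ E\text{ an ellipsoid},\ 0<\operatorname{vol}E\le v\Big\}.\tag{1}$$

For $P\in\mathcal P$ with $\kappa<\infty$, let

$$\mathcal A_p=\mathop{\rm arg\,max}_{G\in\Gamma_p}\ \{K(G)-\kappa\operatorname{ord}G\}.\tag{2}$$

If $\kappa=\infty$, let the only member of $\mathcal A_p$ be the point mass at the mean and covariance matrix of $P$.

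We call $G_n\in\Gamma_p$ an *approximate PMLE* if $\sup pl_n-pl_n(G_n)=o(n)$. Exact maximizers, when they exist, are a special case. A sequence *converges to a set* of mixing distributions if each subsequence has a further subsequence that converges weakly to a member of the set.

Under the conditions on the penalty in Section 3.1, we prove the following.

1. For every $P\in\mathcal P$, the limit points of approximate PMLEs are almost surely exactly the members of $\mathcal A_p$. All approximate PMLEs converge to $\mathcal M_p$ if and only if $\kappa=0$ or $V_p>V_{p-1}+\kappa$.
2. For $P\in\mathcal P_0$ we have $\kappa=0$. Here the coefficient $4(\log n)^2$ can be lowered to $d$, the smallest value that keeps $pl_n$ bounded.
3. For the limit theorem to hold on all of $\mathcal P$, it is necessary and sufficient that this coefficient grow faster than $\log n$.

Several ideas in the proofs are borrowed. Compactification goes back to Wald (1949). Counting the observations near a degenerate component is the method of Chen, Tan and Zhang, and Alexandrovich (2014) used Vapnik–Chervonenkis theory for such counts. Adding a small constant to the density is a device of Tanaka and Takemura (2006). The inequality $V_p>V_{p-1}+\kappa$ plays the part of strict subadditivity in Lions (1984). Its analogue without $\kappa$ is assumed by Coretto and Hennig (2025).

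Section 2 contains the lemmas, and Section 3 proves the three results above. Section 4 gives the limiting distribution under further regularity conditions. Section 5 gives examples.

## 2. Technical Lemmas

A degenerating component is negligible on most of the sample space, but it may still raise the likelihood on a small set. We first measure this gain and then separate it from the contribution of the other components. In this section $p=1$ is allowed.

Let $P_n$ be the empirical distribution. Write $Q_k\Rightarrow P$ for weak convergence together with convergence of finite second moments. Since $\log f(x;G)$ is continuous with at most quadratic growth, $Q_k\Rightarrow P$ implies $K(G;Q_k)\to K(G;P)$ for every $G$. For $P\in\mathcal P$, almost surely $P_n\Rightarrow P$.

A sequence $\theta_k$ *escapes* if it eventually stays outside each compact subset of $\Theta$. Define

$$s(\Sigma)=\log^+|\Sigma|^{-1/2},\qquad E_\theta=\{x:\varphi_\theta(x)\ge1\},\qquad W(\theta;Q)=\int\log(1+\varphi_\theta)\,dQ.$$

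Because $\varphi_\theta\le e^{s(\Sigma)}$,

$$W(\theta;Q)\le\int\min(\varphi_\theta,1)\,dQ+Q(E_\theta)\,s(\Sigma).\tag{3}$$

For large $s=s(\Sigma)$, the set $E_\theta$ is an ellipsoid of volume $c_de^{-s}(2s-d\log2\pi)^{d/2}$. Here and below, $c_d$ denotes a positive constant depending only on $d$. Hence

$$\log(1/\operatorname{vol}E_\theta)\sim s(\Sigma)\qquad\text{as }s(\Sigma)\to\infty.\tag{4}$$

**Lemma 1.** *Let $Q_k\Rightarrow P\in\mathcal P$, and let $\theta_k$ escape. Then:*

1. *$Q_k(\varphi_{\theta_k}\ge\tau)\to0$ for every $\tau>0$.*
2. *If $\liminf Q_k(A_k)>0$, then $\int_{A_k}\log\varphi_{\theta_k}\,dQ_k\to-\infty$.*

**Proof.** We may pass to subsequences freely. Let $\lambda_k$ be the smallest eigenvalue of $\Sigma_k$, with unit eigenvector $u_k$.

Suppose first that $\lambda_k$ is bounded away from zero. We may assume that either $|\Sigma_k|\to\infty$, or $\Sigma_k$ converges and $\|\mu_k\|\to\infty$. In both cases $\varphi_{\theta_k}$ is uniformly bounded and tends to zero uniformly on compact sets. Both claims follow from the tightness of $(Q_k)$.

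Suppose next that $\lambda_k\to0$, that $u_k\to u$, and that $u_k^T\mu_k$ converges in $[-\infty,\infty]$. The law of $u_k^TX$ under $Q_k$ converges weakly to the law of $u^TX$ under $P$, which has no atoms. Given $\epsilon>0$, there is therefore $\delta>0$ such that the slab $\{|u_k^T(x-\mu_k)|\le\delta\}$ has $Q_k$-measure below $\epsilon$ for large $k$. Moreover,

$$\log\varphi_{\theta_k}(x)\le\frac d2\log\frac1{\lambda_k}-\frac{\{u_k^T(x-\mu_k)\}^2}{2\lambda_k}.$$

The right side tends to $-\infty$ uniformly off the slab, which proves part 1. If $Q_k(A_k)\ge2\epsilon$, the integral in part 2 is eventually at most $(d/2)\log(1/\lambda_k)-\epsilon\delta^2/(2\lambda_k)$, and this tends to $-\infty$. □

Say that $(Q_k)$ has *concentration at most $\gamma$* if $\limsup Q_k(E_k)\log(1/\operatorname{vol}E_k)\le\gamma$ for all ellipsoids $E_k$ whose volumes tend to zero. The constant sequence $P$ has concentration at most $\kappa(P)$.

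**Lemma 2.** *Let $P\in\mathcal P$.*

1. *Some escaping sequence satisfies $\liminf W(\theta_k;P)\ge\kappa(P)$.*
2. *If $Q_k\Rightarrow P$ with concentration at most $\gamma$, then every escaping sequence satisfies $\limsup W(\theta_k;Q_k)\le\gamma$.*
3. *If $P\in\mathcal P_0$, then $\kappa(P)=0$.*

**Proof.** **1.** Choose ellipsoids $E_k=\{(x-\mu_k)^T\Sigma_k^{-1}(x-\mu_k)\le1\}$ along which the limit (1) is approached. Then $\theta_k=(\mu_k,\Sigma_k)$ escapes, and $\varphi_{\theta_k}\ge c_d/\operatorname{vol}E_k$ on $E_k$. Thus $W(\theta_k;P)\ge P(E_k)\log(c_d/\operatorname{vol}E_k)\to\kappa$.

**2.** By Lemma 1, the integral in (3) and $Q_k(E_{\theta_k})$ both tend to zero. So $W(\theta_k;Q_k)\to0$ along any subsequence on which $s(\Sigma_k)$ is bounded. When $s(\Sigma_k)\to\infty$, use (3) and (4).

**3.** Jensen's inequality gives

$$P(E)\log\frac1{\operatorname{vol}E}\le\int_Eg\log^+g+P(E)\log\frac1{P(E)}.$$

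Both terms on the right tend to zero uniformly as $\operatorname{vol}E\to0$. □

The next lemma bounds the additional gain that comes from chance clusters in the sample.

**Lemma 3.** *The following statements hold with probability one.*

1. *For any $P$ and each $\eta\in(0,1)$, there is a constant $b$ such that, for all large $n$ and all $\theta$,*
$$W(\theta;P_n)\le\frac{W(\theta;P)}{1-\eta}+\frac{b\log n}{n}\{1+s(\Sigma)\}.$$
2. *If $P\in\mathcal P_0$, then every escaping sequence $\theta_n$, indexed by any infinite set of sample sizes, satisfies*
$$W(\theta_n;P_n)\le d\,s(\Sigma_n)/n+o(1).$$

**Proof.** **1.** We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\Pi$, with probability at least $1-\delta$ every set $E$ in the class satisfies

$$P_n(E)-P(E)\le2\sqrt{P_n(E)\{\log\Pi(2n)+\log(4/\delta)\}/n}.$$

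Open ellipsoids are positivity sets of quadratic polynomials, so for them $\Pi$ grows polynomially. Take $\delta=n^{-2}$, apply the Borel–Cantelli lemma, and use $2\sqrt{xy}\le\eta x+y/\eta$. Almost surely, for large $n$, all open ellipsoids satisfy

$$P_n(E)\le P(E)/(1-\eta)+b(\log n)/n.$$

Apply this to $E=\{\log(1+\varphi_\theta)>y\}$ and integrate over $0<y<1+s(\Sigma)$.

**2.** Let $\phi$ be the standard normal density on $\mathbb R^d$. Put $D(x_0,\dots,x_d)=|\det(x_1-x_0,\dots,x_d-x_0)|$, which is $d!$ times the volume of the simplex with these vertices. For independent standard normal vertices, $D$ is distributed as $\sqrt{d+1}\,\chi_1\cdots\chi_d$ with independent chi variables. Hence $c=\mathbb E D^{-1/2}$ is finite.

Given $T\subset\{1,\dots,n\}$ of size $k(d+1)$, divide it, in increasing order, into $k$ blocks $B$ of size $d+1$. Define

$$Z_T=\prod_BD(X_i:i\in B)^{-1/2}\ \prod_{i\in T}\frac{\phi(X_i)}{g(X_i)}.$$

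Then $\mathbb EZ_T\le c^k$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,

$$Z_T\le n^3\binom n{|T|}c^k\quad\text{for all }k\ge1\text{ and all such }T.\tag{5}$$

So almost surely (5) holds for all large $n$.

The variables $Y_i=\log^+\{g(X_i)/\phi(X_i)\}$ are integrable, and for every integer $y>0$,

$$\sum_{i\in T}Y_i\le y|T|+\sum_{i\le n}Y_i\mathbf 1(Y_i>y).$$

By the strong law, almost surely $\sum_{i\in T_n}Y_i=o(n)$ for all sequences $T_n\subset\{1,\dots,n\}$ with $|T_n|=o(n)$.

Now let $\theta_n$ escape, and put $m=nP_n(E_{\theta_n})$. Lemma 1 gives $m=o(n)$. By (3), it suffices to show that $m\,s(\Sigma_n)\le d\,s(\Sigma_n)+o(n)$. We may therefore assume that $s(\Sigma_n)\to\infty$ and $m>d$. Let $k=\lfloor m/(d+1)\rfloor$, so that $m\le2(d+1)k$, and let $T$ index $k(d+1)$ observations in $E_{\theta_n}$. By convexity, $D\le d!\operatorname{vol}E_{\theta_n}$ on each block. Then (5) gives

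$$\frac k2\log\frac1{d!\operatorname{vol}E_{\theta_n}}\le3\log n+\log\binom n{|T|}+k\log c+\sum_{i\in T}Y_i=o(n).$$

By (4), $m\,s(\Sigma_n)=o(n)$. □

Every sequence in $\Gamma_p$ has a subsequence $G_k$ that, after relabeling, is *split at $r$* for some $0\le r\le p$. This means that $\pi_{jk}\to\pi_j$ for all $j$, that $\theta_{jk}\to\theta_j\in\Theta$ for $j\le r$, and that $\theta_{jk}$ escapes for $j>r$. Put $w=\sum_{j\le r}\pi_j$ and, if $w>0$,

$$G_\infty=w^{-1}\sum_{j\le r}\pi_j\delta_{\theta_j}.$$

If $w=1$, then $G_k\to G_\infty$ weakly. If $w=0$, we read $\log w+K(G_\infty)$ as $-\infty$. Finally, put

$$h_k=\sum_{j>r}\varphi_{\theta_{jk}},\qquad S_k=\int\log(1+h_k)\,dQ_k\le\sum_{j>r}W(\theta_{jk};Q_k).\tag{6}$$

**Lemma 4.** *Let $Q_k\Rightarrow P\in\mathcal P$.*

1. *If $G_k$ is split at $r$, then*
$$\limsup\{K(G_k;Q_k)-S_k\}\le\log w+K(G_\infty).$$
2. *Let $1\le r<p$, and let $\theta_{jk}$ escape for $r<j\le p$. For $H\in\Gamma_r$ and $0<\alpha<1$, put $H_k=(1-\alpha)H+\frac{\alpha}{p-r}\sum_{j>r}\delta_{\theta_{jk}}$. Then*
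$$\liminf\{K(H_k;Q_k)-S_k\}\ge\log(1-\alpha)+K(H).$$

**Proof.** For fixed $c>0$,

$$|\log(1+ch_k)-\log(1+h_k)|\le\min\{|\log c|,\ |c-1|h_k\}.$$

Lemma 1 therefore gives

$$\int\log(1+ch_k)\,dQ_k=S_k+o(1).\tag{7}$$

**1.** Let $f_k=\sum_{j\le r}\pi_{jk}\varphi_{\theta_{jk}}$, which converges uniformly to $f_\infty=\sum_{j\le r}\pi_j\varphi_{\theta_j}$. For $\tau>0$ we have $f(\cdot\,;G_k)\le(f_k+\tau)(1+h_k/\tau)$. The function $\log(f_\infty+\tau)$ is bounded and continuous. By (7), the upper limit is at most $\int\log(f_\infty+\tau)\,dP$. Let $\tau\downarrow0$ and use monotone convergence.

**2.** With $c=\alpha/\{(p-r)\sup_xf(x;H)\}$, we have $f(\cdot\,;H_k)\ge(1-\alpha)f(\cdot\,;H)(1+ch_k)$. Apply (7). □

**Lemma 5.** *If $Q_k\Rightarrow P\in\mathcal P$ with concentration at most $\gamma<\infty$, then*

$$V_p(P)\le\liminf V_p(Q_k)\le\limsup V_p(Q_k)\le\max_{1\le r\le p}\{V_r(P)+(p-r)\gamma\}.$$

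**Proof.** The first inequality holds because $K(G;Q_k)\to K(G;P)$ for each $G$. For the last, take a split subsequence along which $K(G_k;Q_k)$ tends to the upper limit. Then apply Lemma 4(1), (6) and Lemma 2(2). □

## 3. Strong consistency of the PMLE

We state the conditions on the penalty, solve the population problem, and transfer the solution to the sample. We then show that the size of the penalty is sharp.

### 3.1 Conditions on penalty functions

Write $x_n\le o(n)$ when $\limsup x_n/n\le0$.

**C1.** $p_n(G)=\sum_{j=1}^p\tilde p_n(\Sigma_j)$, where $\tilde p_n$ takes values in $[-\infty,\infty)$.

**C2.** $\tilde p_n(\Sigma)=o(n)$ for each fixed $\Sigma$, and $\sup_\Sigma\tilde p_n(\Sigma)\le o(n)$.

**C3.** For every $b>0$, $\ \sup_\Sigma\{\tilde p_n(\Sigma)+b(\log n)s(\Sigma)\}\le o(n)$.

On $\mathcal P_0$ we need only the following consequence of C3.

**C3′.** $\sup_\Sigma\{\tilde p_n(\Sigma)+d\,s(\Sigma)\}\le o(n)$.

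The penalty may depend on the data, provided that the conditions hold on an event of probability one. Conditions C1 and C2 are as in Chen and Tan (2009), without differentiability.

Given C2, the size conditions of Chen, Tan and Zhang and of Chen and Tan imply C3. Indeed, they impose a coefficient of order $(\log n)^2$ except where $s(\Sigma)=O(\log n)$. For $d=1$, the conditions of Tanaka (2009, Theorem 2) imply C3′.

### 3.2 The population problem

**Theorem 1.** *Let $P\in\mathcal P$.*

1. *$V_{p+1}\ge V_p+\kappa$ for all $p\ge1$. In particular, if $\kappa=\infty$, then $V_p=\infty$ for all $p\ge2$.*
2. *If $\kappa<\infty$, then for all $p\ge1$ the set $\mathcal A_p$ is nonempty and*
$$V_p=\max_{G\in\Gamma_p}\{K(G)+(p-\operatorname{ord}G)\kappa\}<\infty.\tag{8}$$
3. *For $p\ge2$, we have $\mathcal M_p\subset\mathcal A_p$, with equality if and only if*
$$\kappa=0\quad\text{or}\quad V_p>V_{p-1}+\kappa.\tag{9}$$

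**Proof.** **1.** Add to $H\in\Gamma_p$ one component that follows the sequence in Lemma 2(1). Lemma 4(2), with $Q_k=P$, gives $V_{p+1}\ge\log(1-\alpha)+K(H)+\kappa$. Let $\alpha\downarrow0$ and take the supremum over $H$.

**2.** By part 1,

$$K(G)+(p-\operatorname{ord}G)\kappa\le V_p\qquad(G\in\Gamma_p).\tag{10}$$

Take a sequence with $K(G_k)\to V_p$ that is split at some $r$. Lemma 4(1), (6) and Lemma 2(2) give

$$V_p\le\log w+K(G_\infty)+(p-r)\kappa.\tag{11}$$

Thus $V_p<\infty$, and $w>0$ because $V_p>-\infty$. Since $\operatorname{ord}G_\infty\le r$, comparison with (10) shows that $w=1$ and that $G_\infty$ attains equality in (10).

**3.** If $\kappa=\infty$, then $\mathcal M_p$ is empty and (9) fails. Let $\kappa<\infty$. The inclusion follows from (8), and equality is clear when $\kappa=0$.

If $G\in\mathcal A_p$ has order less than $p$, then (8) and (10) give $V_p\le V_{p-1}+\kappa$. Under the strict inequality in (9), every member of $\mathcal A_p$ therefore has order $p$ and attains $V_p$.

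If instead $\kappa>0$ and $V_p=V_{p-1}+\kappa$, take $H\in\mathcal A_{p-1}$. By (8), $H\in\mathcal A_p$. But $K(H)\le V_{p-1}<V_p$, so $H\notin\mathcal M_p$. □

### 3.3 The limit of the PMLE

**Theorem 2.** *Let $p\ge2$, and assume C1 and C2. Suppose either that $P\in\mathcal P$ and C3 holds, or that $P\in\mathcal P_0$ and C3′ holds. Then, with probability one:*

1. *$\sup pl_n$ is finite for large $n$, and $n^{-1}\sup pl_n\to V_p$.*
2. *Every approximate PMLE converges to $\mathcal A_p$.*
3. *Every member of $\mathcal A_p$ is the weak limit of some approximate PMLE.*

**Proof.** Fix a sample path on which $P_n\Rightarrow P$, the conditions on the penalty and the conclusions of Lemma 3 hold, and no $d+1$ observations lie on a hyperplane. Almost all paths have these properties. For each fixed $G$ we have $n^{-1}pl_n(G)\to K(G)$, so

$$\liminf n^{-1}\sup pl_n\ge V_p.\tag{12}$$

For fixed $n$, the set $E_\theta$ contains at most $d$ observations once its volume is below that of every simplex formed by $d+1$ of them. By (3) and (4), $nW(\theta;P_n)-d\,s(\Sigma)$ is bounded above in $\theta$. Since $l_n(G)\le n\sum_jW(\theta_j;P_n)$, condition C3′ makes $\sup pl_n$ finite for large $n$.

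**Step 1: parts 1 and 2 when $\kappa<\infty$.** Every escaping sequence satisfies

$$\limsup\{W(\theta_n;P_n)+\tilde p_n(\Sigma_n)/n\}\le\kappa.\tag{13}$$

Under C3, this follows from Lemmas 3(1) and 2(2) on letting $\eta\downarrow0$. Under C3′ with $P\in\mathcal P_0$, it follows from Lemma 3(2).

Let $G_n$ be split at $r$ along a subsequence. Apply Lemma 4(1) and (6), and use (13) for the escaping components and C2 for the others. Along the subsequence,

$$\limsup n^{-1}pl_n(G_n)\le\log w+K(G_\infty)+(p-r)\kappa\le V_p.$$

Together with (12), this proves part 1. For an approximate PMLE the left side equals $V_p$, so (11) holds. As in Theorem 1, $w=1$ and $G_\infty\in\mathcal A_p$. This proves part 2.

**Step 2: parts 1 and 2 when $\kappa=\infty$.** Part 1 follows from (12). Let $G_n$ be an approximate PMLE, split at $r$ along a subsequence. We compare it with mixtures that retain its escaping components, so that their gains and penalties cancel.

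Suppose that $r=0$. Relabel the components for each $n$ so that the set $A_n=\{\varphi_{\theta_{1n}}=\max_j\varphi_{\theta_{jn}}\}$ has $P_n(A_n)\ge1/p$. Form $S_n$ as in (6) from components $2,\dots,p$. By Lemma 1(2),

$$K(G_n;P_n)-S_n\le\int_{A_n}\log\varphi_{\theta_{1n}}\,dP_n\to-\infty.$$

Form $H_n$ as in Lemma 4(2) from these $p-1$ components, with $H=\delta_{(0,I_d)}$ and $\alpha=1/2$. Then $K(H_n;P_n)-S_n$ is bounded below, and $p_n(G_n)-p_n(H_n)\le o(n)$ by C1 and C2. Thus $n^{-1}\{pl_n(H_n)-pl_n(G_n)\}\to\infty$, which is impossible.

Hence $r\ge1$. Given $H\in\Gamma_r$, form $H_n$ from the escaping components of $G_n$ as in Lemma 4(2), or put $H_n=H$ if $r=p$. Again $p_n(G_n)-p_n(H_n)\le o(n)$, so $K(H_n;P_n)\le K(G_n;P_n)+o(1)$. Lemma 4 yields

$$\log(1-\alpha)+K(H)\le\log w+K(G_\infty).$$

Therefore $V_r\le\log w+K(G_\infty)<\infty$, and Theorem 1(1) forces $r=1$. It follows that $w=1$ and $K(G_\infty)=V_1$. The unique maximizer of $K$ on $\Gamma_1$ is given by the mean and covariance matrix of $P$, which proves part 2.

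**Step 3: part 3.** For $\kappa=\infty$ this follows from parts 1 and 2. Let $\kappa<\infty$, and let $H\in\mathcal A_p$ have order $r$. The proof of Theorem 1(1) shows that adding one component of arbitrarily small weight can raise $K$ by at least $\kappa-\epsilon$, for any $\epsilon>0$. Doing this $p-r$ times gives $G^{(m)}\in\Gamma_p$ with $G^{(m)}\to H$ weakly and $K(G^{(m)})\to V_p$. If $m_n\to\infty$ slowly enough, then $n^{-1}pl_n(G^{(m_n)})\to V_p$. So $G^{(m_n)}$ is an approximate PMLE. □

Theorems 1 and 2 and Lemma 2(3) give the criterion for consistency.

**Corollary 1.** *Let $p\ge2$, and assume C1 and C2.*

1. *Let $P\in\mathcal P$, and assume C3. Almost surely, all approximate PMLEs converge to $\mathcal M_p$ if and only if (9) holds.*
2. *Let $P\in\mathcal P_0$, and assume C3′. Then $\mathcal M_p$ is nonempty, and almost surely all approximate PMLEs converge to it.*

Suppose that $P$ has density $f(\cdot\,;G_0)$ with $G_0\in\Gamma_p$. Then $\mathcal M_p=\{G_0\}$, because finite normal mixtures are identifiable (Yakowitz and Spragins, 1968). By Theorem 2(1), any sequence with $pl_n(G_n)-pl_n(G_0)$ bounded below is an approximate PMLE. For penalties satisfying C2, part 2 therefore contains the consistency theorem of Chen, Tan and Zhang and its multivariate version.

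The coefficient $d$ in C3′ cannot be reduced. If $\tilde p_n=-as$ with $a<d$, flattening one component onto a hyperplane through $d$ observations makes $pl_n$ unbounded.

The necessity in part 1 concerns approximate maximizers. When $\mathcal A_p$ has several members, we do not determine which of them an exact maximizer approaches.

### 3.4 Sharpness of the penalty

Let $\Lambda(u)=\operatorname{diag}(e^{-2u},1,\dots,1)$ for $u\ge0$, so that $s(\Lambda(u))=u$. Condition C3 implies

$$n^{-1}\tilde p_n\{\Lambda(tn/\log n)\}\to-\infty\qquad\text{for every }t>0.\tag{14}$$

**Theorem 3.** *Let $p\ge2$, and let the penalty be nonrandom and satisfy C1 and C2. If (14) fails, there is an absolutely continuous $P\in\mathcal P$ with $V_p>V_{p-1}+\kappa$ such that, almost surely, $\limsup n^{-1}\sup pl_n>V_p$ and no approximate PMLE converges to $\mathcal M_p=\mathcal A_p$.*

**Proof.** There are $t,C>0$ and an infinite set $\mathcal N$ such that $\tilde p_n\{\Lambda(tn/\log n)\}\ge-Cn$ for $n\in\mathcal N$. Define $\gamma$ by

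$$\tfrac12\sqrt{\gamma t}=C+3.$$

We construct $P$ with $\kappa(P)=\gamma$ and with many thin cells of equal mass. The cell that receives the most observations will attract a component.

**Step 1: a base distribution.** For $a\ge0$, let $R_a=p^{-1}\sum_{i=1}^pN(ia\,e_1,I_d)$, where $e_1$ is the first coordinate vector. Put

$$\Delta(a)=V_p(R_a)-\max_{1\le r<p}\{V_r(R_a)+(p-r)\gamma\}.$$

The densities of the $R_a$ are bounded by one, so Lemma 5 with concentration zero shows that $\Delta$ is continuous. Since $R_0$ is normal, $\Delta(0)<0$.

Let $a>6$ and $G\in\Gamma_{p-1}$. One of the $p$ points $ia$ is at distance at least $a/2$ from the first coordinate of every component mean of $G$. A univariate normal density is at most $1/y$ at distance $y$ from its mean. So the slab $\{|x_1-ia|\le1\}$ has probability at most $4/(a-2)$ under $f(\cdot\,;G)$, and at least $1/(2p)$ under $R_a$. Kullback–Leibler divergence does not increase when the sample space is reduced to this slab and its complement. Hence

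$$V_p(R_a)-V_{p-1}(R_a)\ge\frac1{2p}\log\frac{a-2}4-\log2.$$

Thus $\Delta(a)\to\infty$. Fix $a$ with $\Delta(a)=1$, and write $R=R_a$.

**Step 2: the thin cells.** For $n_1<n_2<\cdots$ in $\mathcal N$, put

$$L_k=\frac{tn_k}{\log n_k},\qquad N_k=\lfloor\sqrt{n_k}\rfloor,\qquad q_k=\frac\gamma{L_k}.$$

Choose the $n_k$ so large that $L_1\ge1$, $L_{k+1}\ge2^kL_k$, $e^{-L_k}<1/N_k$ and $\sum_kN_kq_k<1$. Let $\nu_k$ spread mass $q_k$ uniformly over each of the intervals

$$J_{ki}=[\,i/N_k,\ i/N_k+e^{-L_k}],\qquad0\le i<N_k.$$

Put $\nu=\sum_k\nu_k$. Let $U$ be the uniform distribution on $[0,1]^{d-1}$, a factor that is omitted when $d=1$. Define

$$P^{(m)}=\Big(1-\sum_{k\ge m}N_kq_k\Big)R+\sum_{k\ge m}\nu_k\otimes U.$$

These distributions are absolutely continuous, lie in $\mathcal P$, and satisfy $P^{(m)}\Rightarrow R$.

We claim that $\kappa(\nu\otimes U)\le\gamma$. Divide an interval $J$ of length $e^{-L}$ into full periods of length $1/N_k$ and a remainder. This gives $\nu_k(J)\le N_kq_ke^{-L}+q_k\min(1,e^{L_k-L})$, and so

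$$L\,\nu(J)\le Le^{-L}+\gamma\sum_j\psi_j(L),\qquad\psi_j(L)=\frac L{L_j}\min(1,e^{L_j-L})\le1.$$

Let $L_k\le L<L_{k+1}$. The terms with $j<k$ sum to at most $L^2e^{-L/2}$, and those with $j>k+1$ to at most $2^{-k}$. If $L\le2L_k$, then $\psi_{k+1}(L)\le2^{1-k}$. Otherwise $\psi_k(L)\le2e^{-L_k}$. Hence $\sum_j\psi_j(L)\le1+o(1)$ as $L\to\infty$, and $\kappa(\nu)\le\gamma$.

For $d>1$, let $E$ be an ellipsoid of volume $v$, and let $0<\eta<1$. Its sections parallel to $e_1$ are intervals. Those longer than $v^{1-\eta}$ lie over a set of $U$-measure at most $v^\eta$. Therefore

$$(\nu\otimes U)(E)\le\sup_{|J|=v^{1-\eta}}\nu(J)+v^\eta.$$

Multiply by $\log(1/v)$, let $v\downarrow0$, and then let $\eta\downarrow0$. This proves the claim.

Since $P^{(m)}\le R+\nu\otimes U$, the sequence $(P^{(m)})$ has concentration at most $\gamma$, and $\kappa(P^{(m)})\le\gamma$ for each $m$. The cell $J_{ki}\times[0,1]^{d-1}$ lies in an ellipsoid of volume $c_de^{-L_k}$, so in fact $\kappa(P^{(m)})=\gamma$. Lemma 5 and Theorem 1(1) now give

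$$\lim_mV_j(P^{(m)})=\max_{1\le r\le j}\{V_r(R)+(j-r)\gamma\}\qquad(1\le j\le p).$$

Consequently $V_p(P^{(m)})-V_{p-1}(P^{(m)})-\gamma\to\Delta(a)=1$. Fix $m$ so large that $P=P^{(m)}$ satisfies

$$V_{p-1}+\gamma<V_p<V_{p-1}+\gamma+2.\tag{15}$$

**Step 3: a crowded cell.** Let $n=n_k$ with $k\ge m$. Generate each observation by first selecting a term in the definition of $P$. Among the observations drawn from $\nu_k\otimes U$, the counts in the $N_k$ cells are coordinates of a multinomial vector. Each is binomial with parameters $(n,q_k)$ and mean $\lambda=(\gamma/t)\log n$.

Put $M=\lceil\lambda+\frac12\sqrt{\lambda\log n}\,\rceil$. Since $M=O(\log n)$, the probability that a given count equals $M$ is, by Stirling's formula,

$$\{1+o(1)\}\frac{e^{-\lambda}\lambda^M}{M!}\ge\exp\Big\{-\frac{(M-\lambda)^2}\lambda-O(\log M)\Big\}\ge n^{-1/3}$$

for large $k$. Multinomial counts $Y_i$ satisfy $\Pr(Y_i\le y_i\text{ for all }i)\le\prod_i\Pr(Y_i\le y_i)$ (Mallows, 1968). The probability that all $N_k$ counts are below $M$ is thus at most $\exp(-N_kn^{-1/3})$, which is summable in $k$. Almost surely, for all large $k$, some cell contains at least $M$ observations.

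Let $\theta_k$ have its mean at the center of such a cell, and covariance matrix $\Lambda(L_k)$. Then $\theta_k$ escapes, and $\varphi_{\theta_k}\ge c_de^{L_k}$ on the cell. Hence

$$W(\theta_k;P_{n_k})\ge\frac M{n_k}(L_k+\log c_d)\ge\gamma+\tfrac12\sqrt{\gamma t}-o(1).$$

The penalty term of this component is at least $-Cn_k$. Lemma 4(2) with $r=p-1$, together with C2 and (15), gives

$$\liminf_kn_k^{-1}\sup pl_{n_k}\ge V_{p-1}+\gamma+3>V_p+1.\tag{16}$$

By (15), every member of $\mathcal M_p$ has order $p$. If an approximate PMLE converged to $\mathcal M_p$, it would therefore be split at $r=p$ along a subsequence of $(n_k)$. Lemma 4(1) and C2 would give $\limsup n^{-1}pl_n(G_n)\le V_p$ along that subsequence, contradicting (16). □

**Corollary 2.** *Let $p\ge2$, and assume C1 and C2 with $\tilde p_n(\Sigma)=-u_n\{s(\Sigma)\}$, where $u_n:[0,\infty)\to(-\infty,\infty]$ is nonrandom and convex. The conclusions of Theorem 2 hold for every $P\in\mathcal P$ if and only if C3 holds.*

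**Proof.** By Theorems 2 and 3, it suffices to derive C3 from (14). Fix $b,t>0$ and put $L=tn/\log n$. For $s\le L$, condition C2 gives $-u_n(s)+bs\log n\le btn+o(n)$. For $s>L$ and large $n$, convexity and (14) give

$$u_n(s)\ge u_n(0)+\frac sL\{u_n(L)-u_n(0)\}\ge u_n(0)+bs\log n.$$

Since $u_n(0)=o(n)$ and $t$ is arbitrary, C3 follows. □

### 3.5 Extension to other kernels

Let $\varphi_\theta(x)=|\Sigma|^{-1/2}\rho\{(x-\mu)^T\Sigma^{-1}(x-\mu)\}$ be a density, with $\rho$ positive, continuous and nonincreasing on $[0,\infty)$. This covers the Student, Cauchy and double exponential kernels. In this subsection only, define $\kappa$ as the largest value of $\limsup W(\theta_k;P)$ over escaping sequences. By Lemma 2, this agrees with (1) for the normal kernel.

**Theorem 4.** *Suppose that $P$ gives no mass to hyperplanes, that $\int\log\varphi_\theta\,dP>-\infty$ for all $\theta$, and that $\kappa<\infty$. Then the conclusions of Theorem 1 hold for this kernel. Under C1–C3, so do parts 1 and 2 of Theorem 2.*

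**Proof.** Monotonicity and integrability give $y^{d/2}\rho(y)\to0$ as $y\to\infty$. Off the slab in the proof of Lemma 1, $\varphi_{\theta_k}\le\lambda_k^{-d/2}\rho(\delta^2/\lambda_k)\to0$. So Lemma 1(1) remains true. That statement and Lemma 4(1) use only weak convergence of $Q_k$, and Lemma 4(2) is needed only for $Q_k=P$.

Lemma 3(1) holds with a larger $b$, since the level sets are still ellipsoids and $\varphi_\theta\le\rho(0)e^{s(\Sigma)}$. The definition of $\kappa$ replaces Lemma 2. Inequality (12) follows from the strong law applied to each term of a sequence that maximizes $K$. The proofs of Theorem 1 and of Step 1 of Theorem 2 now apply without change. □

## 4. Asymptotic Normality of the PMLE

We return to the normal kernel. Once the estimator is localized, the standard argument of White (1982) gives its limiting distribution. Suppose that $\mathcal A_p=\{G^*\}$ with $\operatorname{ord}G^*=p$, and regard $G$ as the vector of its free parameters.

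**C4.** On a fixed neighborhood of each $\Sigma_j^*$, the function $\tilde p_n$ is differentiable and its gradient is uniformly $o(\sqrt n)$.

**Theorem 5.** *In this setting, assume the conditions of Theorem 2, C4 and $\int\|x\|^4dP<\infty$. Suppose that $\mathcal J=-\nabla^2K(G^*)$ is nonsingular, and let $\mathcal I$ be the covariance matrix of $\nabla\log f(X_1;G^*)$. If the estimator $\hat G_n$ almost surely maximizes $pl_n$ for all large $n$, then, with its components suitably labeled,*

$$\sqrt n(\hat G_n-G^*)\to N(0,\ \mathcal J^{-1}\mathcal I\mathcal J^{-1})\quad\text{in distribution}.$$

**Proof.** By Theorem 2, the labeled parameters converge almost surely to $G^*$. By (8), $G^*$ is an interior maximum of $K$. Near $G^*$, the first and second derivatives of $\log f(x;G)$ are bounded by multiples of $1+\|x\|^2$ and $1+\|x\|^4$, respectively. So the score at $G^*$ has mean zero and finite variance, and $n^{-1}\nabla^2l_n$ converges uniformly near $G^*$ to the continuous function $\nabla^2K$. By C4, the equation $\nabla pl_n(\hat G_n)=0$ becomes

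$$\nabla l_n(G^*)-n\{\mathcal J+o(1)\}(\hat G_n-G^*)=o(\sqrt n).$$

The result follows from the central limit theorem. □

When the model is correct, $\mathcal I=\mathcal J$, and this is the efficiency result of Chen, Tan and Zhang.

## 5. Examples

**Example 1: common penalties.** In the table, $0<a_n=o(n)$ and $c_n\to\infty$ are nonrandom, and $\Psi$ is a fixed positive definite matrix.

| $\tilde p_n(\Sigma)$ | Sufficient for Theorem 2 on $\mathcal P_0$ | Necessary and sufficient for Theorem 2 on all of $\mathcal P$ |
|---|---|---|
| $-a_ns(\Sigma)$ | $a_n\ge d$ | $a_n/\log n\to\infty$ |
| $0$ if $s(\Sigma)\le c_n$, otherwise $-\infty$ | $c_n=o(n)$ | $c_n=o(n/\log n)$ |
| $-a_n\{\operatorname{tr}(\Psi\Sigma^{-1})+\log\det\Sigma\}$ | $\log^+(1/a_n)=o(n)$ | $\log^+(1/a_n)=o(n/\log n)$ |

The first two rows follow directly from C3′, C3 and (14). For the third, the arithmetic–geometric mean inequality gives $\operatorname{tr}(\Psi\Sigma^{-1})+\log|\Sigma|\ge ce^{2s(\Sigma)/d}-c'$ for some $c,c'>0$. Hence, for $B>0$,

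$$\sup_\Sigma\{\tilde p_n(\Sigma)+Bs(\Sigma)\}\le c'a_n+\frac{dB}2\log^+\frac{dB}{2ca_n}.$$

Taking $B=d$ or $B=b\log n$ proves sufficiency. This argument also applies when $\Psi$ is the sample covariance matrix. For necessity, note that $\tilde p_n\{\Lambda(u)\}\ge-a_n\operatorname{tr}(\Psi)e^{2u}$. So (14) fails if $\log(1/a_n)\ge2tn/\log n$ infinitely often.

**Example 2: collapse under a small contamination.** Let $d=1$, and let $F_0$ be any finite normal mixture. For $\beta>0$, let $F_\beta$ have distribution function $\{\log(1/x)\}^{-\beta}$ on $(0,1/e]$. Put $P=(1-\epsilon)F_0+\epsilon F_\beta$ with $0<\epsilon<1$.

The density of $F_\beta$ is decreasing near zero and bounded elsewhere. The largest $P$-mass of an interval of length $v$ is therefore $\epsilon\{\log(1/v)\}^{-\beta}+O(v)$. So $\kappa$ equals $0$, $\epsilon$ or $\infty$ according as $\beta>1$, $\beta=1$ or $\beta<1$.

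Assume C1–C3. For $\beta>1$, every approximate PMLE converges to the Kullback–Leibler projections. For $\beta<1$, it converges to a single normal component. This happens for every $p\ge2$ and every $\epsilon>0$, however well separated the components of $F_0$ are.

**Example 3: failure of (9) with finite $\kappa$.** Let $d=1$, $p=2$ and $0<\gamma<\infty$, and let $\gamma_k>0$ increase strictly to $\gamma$. Start from $Q_0=N(0,1)$ and put

$$Q_k=(1-q_k)Q_{k-1}+q_k\,\mathrm{Unif}[0,e^{-L_k}],\qquad q_k=\gamma_k/L_k.$$

As $L_k\to\infty$ with $Q_{k-1}$ fixed, $Q_k\Rightarrow Q_{k-1}$ with concentration at most $\gamma_k$. By Lemma 5,

$$\limsup_{L_k\to\infty}\{V_2(Q_k)-V_1(Q_k)\}\le\max\{V_2(Q_{k-1})-V_1(Q_{k-1}),\ \gamma_k\}.$$

We can thus choose $L_k\ge2^k(1+\gamma)$ inductively so that $V_2(Q_k)-V_1(Q_k)<\gamma$ for all $k$. Then $Q_k\Rightarrow P$ for an absolutely continuous $P\in\mathcal P$.

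The value $V_1$ is a continuous function of the variance, and $V_2(P)\le\liminf V_2(Q_k)$. Hence $V_2(P)\le V_1(P)+\gamma$. Also $P[0,e^{-L_k}]\ge q_k\prod_{j>k}(1-q_j)$, so $\kappa(P)\ge\gamma$. Theorem 1(1) now gives $\kappa(P)=\gamma$ and $V_2=V_1+\kappa$. Condition (9) can therefore fail at every positive value of $\kappa$.
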